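# Learning a Deep Network with Any Odd Activation near Interpolation Is Equivalent to Deep Linear Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A random deep network whose widths are proportional to its input dimension $d$ looks like a noisy linear model when few samples are available. Its hidden features become learnable when the number of samples is comparable to the number of weights, $n\asymp d^2$. For standard activations such as tanh, this regime has had only a replica prediction at two hidden layers, and no prediction at three or more. We treat it rigorously at every depth, for odd activations and for both Gaussian and one-bit weights. We prove that the mutual information and the Bayes-optimal test error are given by a variational formula. Its only non-explicit ingredient is the mutual information of a deep *linear* network whose partial products are observed in Gaussian noise. Three explicit results follow. The equivalence with a linear model extends to all $d\ll n\ll d^2$, and for deep tanh networks it fails at every positive value of $n/d^2$. With two hidden layers, the initial part of the learning curve has a scalar formula. At low noise, there are sharp learning thresholds for Gaussian and for one-bit weights.

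## 1 Introduction

Large neural networks are often trained on a number of examples comparable to their number of weights. A basic question is how well a deep nonlinear target can be learned from this much data by any method. The standard model for this question is a random multilayer network whose widths are proportional to the input dimension $d$.

With few samples, the answer is the deep Gaussian equivalence principle: the network can be replaced by a linear function plus independent noise. It was conjectured by Cui et al. (2023) and proved for $n=o(d^{3/2})$ by Camilli et al. (2025). For $n\asymp d^2$, Barbier et al. (2025b) derived predictions with the replica method. With three or more hidden layers they assume that the activation has no linear Hermite component, which excludes tanh, and they leave the general case open. The difficulty is that a linear component lets signals pass linearly through several layers. Products of weight matrices can then be learned partly independently of their factors.

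We determine what replaces the deep Gaussian equivalence principle at $n\asymp d^2$. Our contributions are as follows.

1. **An exact reduction at every depth.** We express the mutual information and the optimal test error through a Gaussian denoising problem for the products of the weight matrices. That problem involves no activation function, no inputs and no readout.
2. **Explicit consequences.** We find the scale at which the equivalence with a linear model ends. We also obtain a scalar formula for two hidden layers at small $n/d^2$, and sharp low-noise thresholds at every depth.

We do not evaluate the denoising problem in closed form in general. The explicit consequences do not require this.

Section 2 defines the model and the denoising problem. Section 3 reviews related work, Section 4 states the results, and Section 5 describes the method. All proofs are in the appendices.

## 2 Preliminaries

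Throughout, $G\sim\mathcal N(0,1)$, and $Z$ denotes an independent standard Gaussian vector or matrix. Functions on $\mathbb R^d$ carry the norm of $L^2(\mathcal N(0,I_d))$. We write $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$.

### 2.1 Problem Setting

- **Architecture.** There are $L\ge1$ hidden layers of widths $k_1,\dots,k_L$, and $k_0=d$. With $W_l\in\mathbb R^{k_l\times k_{l-1}}$ and $A_l=W_l/\sqrt{k_{l-1}}$, set
$$x^0=x,\qquad x^l=\sigma(A_lx^{l-1}),\qquad f(x)=v^\top x^L/\sqrt{k_L}.$$
- **Weights.** The entries of $\theta=(W_1,\dots,W_L,v)$ are independent and unknown to the learner. They have law $\pi$ in the matrices and $\pi_v$ in $v$. Each law is symmetric, has unit variance, and is either Gaussian or bounded. *One-bit* means uniform on $\{\pm1\}$.
- **Activation.** The function $\sigma$ is odd, continuous almost everywhere and polynomially bounded, with $\mathbb E\sigma(G)^2=1$. Normalized tanh, erf and sign are examples. Write
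$$\sigma=\sum_m\mu_m\frac{\mathrm{He}_m}{\sqrt{m!}},\qquad \mu=\mu_1,\qquad \nu=\sqrt{1-\mu^2},\qquad g(\rho)=\nu^{-2}\sum_{m\ge3}\mu_m^2\rho^m .$$
We assume $\nu>0$.
- **Data.** The set $\mathcal D_n$ consists of $n$ pairs $(x_i,y_i)$ with independent $x_i\sim\mathcal N(0,I_d)$. The label $y_i$ is $f(x_i)$ plus independent $\mathcal N(0,\Delta)$ noise, where $\Delta>0$.
- **Performance metrics.** We study $I_n=I(\theta;\mathcal D_n)$ and $\varepsilon_n=\operatorname{mmse}(f\mid\mathcal D_n)$. Put
$$\varepsilon_{\rm lin}=1-\mu^{2L},\qquad \psi(e)=\tfrac12\log(1+e/\Delta).$$
By Lemma 3, $\varepsilon_{\rm lin}$ is the limiting error of the best linear approximation of $f$.
- **Scaling.** Unless stated otherwise, $d\to\infty$ with $k_l/d\to\gamma_l\in(0,\infty)$ and $n/d^2\to\alpha\in(0,\infty)$.

### 2.2 Linear Paths

Write $\sigma(z)=\mu z+\nu\sigma_\perp(z)$, and let $u^0=x$ and $u^l=\sigma_\perp(A_lx^{l-1})$. Unrolling the linear parts gives
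$$A_lx^{l-1}=\sum_{m<l}w_{lm}\Pi^{lm}u^m,\qquad f=\sum_{m\le L}w_{L+1,m}\frac{\langle\beta^m,u^m\rangle}{\sqrt{k_m}}.$$
Here $\Pi^{lm}=A_l\cdots A_{m+1}$. The coefficients are $w_{l0}=\mu^{l-1}$ and $w_{lm}=\nu\mu^{l-m-1}$ for $m\ge1$, so $\sum_{m<l}w_{lm}^2=1$. The *effective readouts* are
$$\beta^L=v,\qquad \beta^m=W_{m+1}^\top\beta^{m+1}/\sqrt{k_{m+1}}.$$
Their limiting empirical law is $\pi_v$ in layer $L$ and $\mathcal N(0,1)$ in the other layers.

### 2.3 The Deep Linear Denoising Problem

Fix an integer $R$. Split each hidden layer into $R$ consecutive blocks whose sizes differ by at most one. The input layer is a single block, denoted $0$. A block $a$ has layer $\ell(a)$ and size $|a|$. Put $p_0=1$, and $p_a=1/R$ for hidden blocks.

For $\ell(b)<\ell(a)$, let $V_{ab}$ be the submatrix of $\Pi^{\ell(a)\ell(b)}$ with rows $a$ and columns $b$, multiplied by $(k_{\ell(b)}/|a||b|)^{1/2}$. Then $\mathbb E\|V_{ab}\|_F^2=1$. For $s=(s_{ab})\ge0$ and real $q=(q_{ab})$, define
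$$J(s)=\frac1{d^2}I\Big(\theta;\big(d\sqrt{s_{ab}}\,V_{ab}+Z_{ab}\big)_{a,b}\Big),\qquad \Gamma(q)=\sup_{s\ge0}\Big\{J(s)-\frac12\sum_{a,b}s_{ab}(1-q_{ab})\Big\}.\tag{1}$$
Dropping one observation lowers $J$ by at most $s_{ab}/2$. Hence we may take $s_{ab}=0$ whenever $q_{ab}\le0$. In particular, $\Gamma(0)=0$ and $\Gamma(q)=\Gamma(q_+)\ge0$.

The activation enters through an explicit recursion. For $q$ with entries in $[0,1]$, set $c_0=1$ and
$$\rho_a=\sum_{b:\ell(b)<\ell(a)}w_{\ell(a)\ell(b)}^2\,p_b\,q_{ab}\,c_b,\qquad c_a=g(\rho_a).\tag{2}$$
If $a$ is the $r$-th block of layer $l$, let $\bar\beta_a$ be the average over $[\frac{r-1}R,\frac rR]$ of the quantile function of the limiting law of $\beta^l$. Define
$$K(q)=\frac1R\sum_{a\ne0}w_{L+1,\ell(a)}^2\,\bar\beta_a^2\,c_a,\qquad \mathcal E(q)=\varepsilon_{\rm lin}-K(q)\ge0.\tag{3}$$
We also use the scalar analogue of $\Gamma$. With $X\sim\pi$,
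$$S(q)=\sup_{r\ge0}\big\{I(X;\sqrt rX+G)-r(1-q)/2\big\}.$$

### 2.4 Gaussian Channels and Wick Products

We use three standard facts. The first two also hold conditionally on further information.

**(F1)** For bounded random vectors $X_i$, the function $s\mapsto I(X;(\sqrt{s_i}X_i+Z_i)_i)$ is jointly concave. Its $i$-th partial derivative is half the mmse of $X_i$ (Guo et al., 2005; Payaró and Palomar, 2009). For any square-integrable $X$,
$$\tfrac s2\operatorname{mmse}(X\mid\sqrt sX+Z)\le I(X;\sqrt sX+Z)\le\tfrac s2\,\mathbb E\|X-\mathbb EX\|^2 .$$

**(F2)** For square-integrable $X,X'\in\mathbb R^n$, the differential entropies of $X+\sqrt\Delta Z$ and $X'+\sqrt\Delta Z$ differ by at most $(n\,\mathbb E\|X-X'\|^2/\Delta)^{1/2}$. Indeed, along the segment from $X$ to $X'$, the derivative of the entropy is minus the expected inner product of the score with $X'-X$. The Fisher information is at most $n/\Delta$. See Polyanskiy and Wu (2016) for bounds of this type.

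**(F3)** Let $[\![\cdot]\!]$ be the linear map sending $\prod_iz_i^{m_i}$ to $\prod_i\mathrm{He}_{m_i}(x_i)$. For a tensor $T$ of order $m$, write $[\![T]\!]=[\![\langle T,z^{\otimes m}\rangle]\!]$. Then $[\![T]\!][\![T']\!]$ is the sum, over all partial matchings between the indices of $T$ and $T'$, of $[\![\cdot]\!]$ applied to the contracted tensor. Its expectation is the sum over complete matchings. On polynomials of bounded degree, the Gaussian $L^p$ norms with $p<\infty$ are equivalent, uniformly in $d$ (Janson, 1997).

## 3 Related Works

Rigorous Bayes-optimal learning curves are known for generalized linear models (Barbier et al., 2019) and for committee machines of fixed width (Aubin et al., 2018). For one hidden layer of proportional width and a quadratic activation, the problem becomes matrix sensing (Maillard et al., 2024; Xu et al., 2025). Nguyen and Barbier (2026) give a heuristic analysis of feature-learning transitions in wide shallow networks.

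The closest rigorous work is Camilli et al. (2025). They reduce a deep network with Gaussian weights and a smooth odd activation to a generalized linear model when $n=o(d^{3/2})$. They allow more general output channels than we do, and they resolve the scale $n\asymp d$.

The closest work in scope is Barbier et al. (2025b). Their replica analysis covers general activations for $L=1$, odd activations for $L=2$, and activations with $\mu_1=\mu_2=0$ for $L\ge3$. They recognized that $W_2W_1$ needs its own order parameter and that neurons should be grouped by effective readout. They also predicted that shallow layers are learned first. Our order parameters extend theirs to every depth.

For frozen hidden layers, the layerwise separation of an activation into a linear part and a remainder is used by Schröder et al. (2023) and Bosch et al. (2023). Akhtiamov et al. (2025) use it for one-bit weights as well. Extensive-rank denoising problems related to (1) are studied by Barbier et al. (2025a).

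## 4 Main Results

We write $o_*(1)$ for a quantity $\delta_{d,R}$ with $\lim_{R\to\infty}\limsup_{d\to\infty}|\delta_{d,R}|=0$.

**Theorem 1.** *In the setting of Section 2.1, let*
$$\Phi(\alpha)=\min_{0\le q_{ab}\le1}\Big\{\Gamma(q)+\frac\alpha2\log\Big(1+\frac{\mathcal E(q)}\Delta\Big)\Big\}.\tag{4}$$

1. *The mutual information satisfies $I_n/d^2=\Phi(\alpha)+o_*(1)$.*
2. *Let $0<\alpha_-<\alpha<\alpha_+$, and let $q^\pm$ be any minimizers in (4) at $\alpha_\pm$. Then*
$$\mathcal E(q^+)-o_*(1)\le\varepsilon_n\le\mathcal E(q^-)+o_*(1).$$

**Remark 1.** The value of $\mathcal E$ at a minimizer is nonincreasing in $\alpha$. Part 2 therefore identifies the learning curve except at its jumps.

**Remark 2.** The function $\Gamma$ depends on $d$, and we do not prove that it converges. The theorem holds whether or not it does. The same $\Gamma$ serves for all activations, readout laws, noise levels and sample sizes.

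The next three results do not involve $\Gamma$.

**Corollary 1 (Range of the linear equivalence).** *If $d\ll n\ll d^2$, then $\varepsilon_n\to\varepsilon_{\rm lin}$. If $L\ge2$ and $\mu\ne0$, there are $c,C>0$ such that, for all sufficiently small $\alpha>0$,*
$$e^{-C/\alpha}\le\liminf(\varepsilon_{\rm lin}-\varepsilon_n)\le\limsup(\varepsilon_{\rm lin}-\varepsilon_n)\le e^{-c/\alpha}.$$
*In that case the optimal predictor beats all linear predictors at every $\alpha>0$.*

**Corollary 2 (Two hidden layers).** *Let $L=2$ and let $\pi_v$ be bounded. There is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, $I_n/d^2$ converges to*
$$\Phi_2(\alpha)=\min_{0<\lambda\le1/\Delta}\Big\{\frac\alpha2\big[\lambda(\Delta+1-\mu^4)-1-\log\Delta\lambda\big]+\mathbb E\min_{0\le q\le1}\Big[\gamma_1S(q)-\frac{\alpha\lambda\mu^2\nu^2}2G^2g(q)\Big]\Big\}.$$
*At points of this range where $\Phi_2$ is differentiable, $\varepsilon_n\to\Delta(e^{2\Phi_2'(\alpha)}-1)$.*

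Only first-layer overlaps appear in this formula. This agrees with the prediction that the first layer is learned first.

**Corollary 3 (Low noise).** *Let $v$ be one-bit, and put $\gamma_*=\sum_{l=1}^L\gamma_l\gamma_{l-1}$ with $\gamma_0=1$. Let $d\to\infty$ and then $\Delta\to0$.*

1. *For one-bit weights and $\alpha=\bar\alpha/\log(1/\Delta)$, the error $\varepsilon_n$ tends to $\varepsilon_{\rm lin}$ if $\bar\alpha<2\gamma_*\log2$, and to $0$ if $\bar\alpha>2\gamma_*\log2$.*
2. *For Gaussian weights, Lipschitz $\sigma$ and fixed $\alpha$, the error tends to $0$ if $\alpha>\gamma_*$. It stays bounded away from $0$ if $\alpha<\gamma_*$.*

**Remark 3.** Part 1 is an all-or-nothing law. Only the linear part of a deep one-bit network is learned until $\frac n2\log_2(1/\Delta)$ reaches the number of weights. Past that point, the whole function is learned.

## 5 Our approach and contributions

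The test error is determined by the inner product of two networks drawn from the posterior. Each has the prior as its marginal law, but they are dependent in an unknown way. Gaussian equivalence results that use the independence of successive layers do not apply to such a pair.

We first approximate the network by a polynomial, in the spirit of Daniely et al. (2023). We then prove a *deterministic* Gaussian equivalence for two such polynomial networks (Lemma 5). It rests on a refinement of the graph-sum bound of Mingo and Speicher (2012). Its hypothesis is that certain $\Theta(d)\times\Theta(d)$ overlap matrices are nearly diagonal, entry by entry.

Weak side observations are a standard way to make finitely many overlaps concentrate (Montanari, 2008; Barbier, 2021). We show that they make $e^{O(d\log d)}$ overlaps concentrate simultaneously (Lemma 7). This is enough to control every matching between the neurons of the two networks.

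We next solve the problem in which the function is observed in white noise, using joint concavity as in Chen et al. (2022). The denoising problem (1) may have phase transitions of its own, and we handle these with the Harris (1960) inequality. Finally, we exchange white noise for samples one at a time. This step follows the sample-increment method of Reeves and Pfister (2019) and the Hamilton–Jacobi viewpoint of Mourrat (2021).

## 6 Conclusion and Future Works

At the interpolation scale, a deep network with an odd activation is equivalent to a deep linear network observed through its partial products. The nonlinearity enters only through the recursion (2)–(3).

Evaluating $J$ would turn Theorem 1 into a closed formula at all sample sizes. Activations with a quadratic Hermite component, such as ReLU, need a further idea, because Lemma 4 uses that every nonlinear term has degree at least three. Our results also leave open which errors can be reached in polynomial time.

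## A Scheme of the proof of Theorem 1

Appendix B replaces the nonlinear part of $f$ by a polynomial $\tilde f$ and computes inner products of such polynomials. Appendix C proves concentration of overlaps. Appendix D derives (4), and Appendix E proves the corollaries.

Fix $R$ and a degree $D\ge3$. In Appendices B–D, constants $C$ may depend on $D$ and $R$, while constants $C_0$ may not. The symbol $o(1)$ refers to $d\to\infty$.

**The good event.** Let $\mathcal G$ be the event that every $\|A_l\|_{\rm op}$ is at most a large constant and every entry of every $\Pi^{lm}$ has modulus at most $d^{-1/4}$. The operator norms are bounded with high probability and have bounded moments. By subgaussianity, applied one layer at a time, the entries have $p$-th moments $O(d^{-p/2})$. Hence $\mathbb P(\mathcal G)\to1$.

**Sorting.** Relabel the hidden neurons by a uniformly random permutation among those for which, in each layer, the effective readouts in each block are at most those in the next block. This changes neither $f$ nor $\mathcal G$. Call the resulting law $\mathbb P_R$, and let $\tilde{\mathbb P}=\mathbb P_R(\cdot\mid\mathcal G)$.

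Both laws are invariant under permutations within hidden blocks. There are always at least $\prod_{a\ne0}|a|!$ admissible permutations. Thus the density of $\mathbb P_R$ with respect to the product law is at most $\prod_{l\ge1}k_l!/\prod_{a\ne0}|a|!\le e^{Cd}$.

**The polynomial network.** A *unit* is an input coordinate or a hidden neuron. Let $B$ be the matrix indexed by units, with blocks $w_{lm}\Pi^{lm}$ for $m<l$ and zeros elsewhere. Its rows are denoted $B_j$. Put
$$\varphi_m=\frac{\mu_m}{\nu\sqrt{m!}},\qquad \varphi(z)=\sum_{m=3}^D\varphi_mz^m,\qquad g_D(\rho)=\sum_{m=3}^Dm!\,\varphi_m^2\rho^m.$$
Let $K_D$ be defined by (2)–(3) with $g_D$ in place of $g$. It is a polynomial with nonnegative coefficients.

For a vector $r$ indexed by units and $0\le l\le L$, define recursively
$$F^l_r(z)=\sum_{i\text{ in layers}\,\le l}r_iz_i+\sum_{j\text{ in layers}\,>l}r_j\,\varphi\big(F^l_{B_j}(z)\big).\tag{5}$$
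Let $\bar r$ vanish on the inputs and equal $w_{L+1,l}\bar\beta_a/\sqrt{k_l}$ on a block $a$ of layer $l\ge1$. Our surrogate is
$$\tilde f=\mathbf 1_{\mathcal G}\,[\![F^0_{\bar r}]\!].$$

## B Gaussian Universality and Gaussian Equivalence

### B.1 Tree tensors

Expanding (5) writes $F^l_r$ as a sum over a bounded number of ordered rooted trees $\tau$. Each internal vertex has between $3$ and $D$ children and is assigned a layer above $l$. Layers decrease from parent to child. The coefficient of $\tau$ is the product of $\varphi_m$ over its internal vertices, where $m$ is the number of children.

The tensor $T_\tau(r)$ of a single leaf is the restriction of $r$ to layers $\le l$. If the root is in layer $l'$ and has subtrees $\tau_1,\dots,\tau_m$, then
$$T_\tau(r)=\sum_{j\text{ in layer }l'}r_j\,T_{\tau_1}(B_j)\otimes\dots\otimes T_{\tau_m}(B_j).$$
We call the unit indexing a vertex its *label*. Tensors carry the Euclidean norm.

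**Lemma 1.** *The following hold on $\mathcal G$.*

*(a) $\|T_\tau(r)\|\le C\|r\|$.*

*(b) Restricting the label of one vertex of $T_\tau(\bar r)$ to a set $N$ gives a tensor of squared norm at most $C|N|/d$. Moreover, $\|\tilde f_\theta-\tilde f_{\theta'}\|\le C\|\theta-\theta'\|/d$ for $\theta,\theta'\in\mathcal G$.*

*(c) Suppose $\|r\|\le C$ and $\|r\|_\infty\le Cd^{-1/4}$. For any split of the leaves into two nonempty sets, the resulting matrix form of $T_\tau(r)$ has operator norm at most $Cd^{-1/4}$.*

*Proof.* (a) We use induction on the tree. If (a) holds for a subtree $\tau'$, then the matrix with columns $T_{\tau'}(B_j)$ has bounded operator norm. Hence, for any tensors $U_j$,
$$\Big\|\sum_jT_{\tau'}(B_j)\otimes U_j\Big\|^2\le C\sum_j\|U_j\|^2.\tag{6}$$
Applying (6) to one subtree of the root proves (a). Off $\mathcal G$, the same argument gives a constant polynomial in $\|B\|_{\rm op}$.

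(b) Follow the path from the root to the chosen vertex. At each step, apply (6) to a subtree off the path. The squared norm is then at most
$$C\sum_{j_0,\dots,j_p}\bar r_{j_0}^2B_{j_0j_1}^2\cdots B_{j_{p-1}j_p}^2\mathbf 1\{j_p\in N\}\le C|N|/d,$$
because $\bar r_j^2\le C/d$ and the columns of $B$ have bounded norm.

For the Lipschitz bound, change $B$ to $B'$ one edge at a time. The same argument bounds each squared change by $C\|B-B'\|_F^2/d$, which is at most $C\|\theta-\theta'\|^2/d^2$.

(c) Call a subtree of the root *mixed* if it has leaves in both sets. By induction, a mixed subtree contributes a matrix of norm at most $Cd^{-1/4}$ for each $j$. There are three cases.

- If no subtree is mixed, the matrix is $M_1\operatorname{diag}(r)M_2^\top$, where $M_1$ and $M_2$ are bounded by (6).
- If some but not all are mixed, apply (6) to an unmixed subtree. The norm is at most $C\|r\|d^{-1/4}$.
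- If all are mixed, there are at least three of them. The norm is at most $C\|r\|_1d^{-3/4}\le Cd^{-1/4}$. ∎

### B.2 Gaussian Universality

Write $\mathrm{He}_m(\cdot\,;s)$ for the monic Hermite polynomials of variance $s$.

**Lemma 2.** *Let $P$ be a linear combination, with bounded coefficients, of a bounded number of polynomials $F^0_r$ with $r$ as in Lemma 1(c). They may be built from different points of $\mathcal G$. Put $F=[\![P]\!]$. For each fixed $m$, uniformly over these choices,*
$$\big\|[\![P^m]\!]-\mathrm{He}_m(F;\|F\|^2)\big\|\to0.$$
*In particular, each moment of $F(x)$ differs by $o(1)$ from that of $\mathcal N(0,\|F\|^2)$.*

*Proof.* Expand $F\cdot[\![P^m]\!]$ by (F3). The empty matchings give $[\![P^{m+1}]\!]$. The matchings that pair a whole tensor of $F$ with a whole tensor of one factor give $m\|F\|^2[\![P^{m-1}]\!]$.

Every other matching contracts two tree tensors along a nonempty proper subset of the indices of one of them. By Lemma 1(c), this contraction has norm $O(d^{-1/4})$. Contracting with the remaining factors multiplies the norm by at most a constant.

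Thus the $[\![P^m]\!]$ satisfy the Hermite recursion up to $o(1)$. Induction, using Hölder's inequality and the equivalence of norms, proves the first claim. Since $\mathbb E[\![P^m]\!]=0$ for $m\ge1$, the second follows. ∎

Let $f_{\rm lin}$ be the projection of $f$ on linear functions, and let $f_\perp=f-f_{\rm lin}$. Put $\tilde{\mathcal E}(q)=\tilde{\mathbb E}\|\tilde f\|^2-K_D(q)$.

**Lemma 3.** *We have $\mathbb Ef(x)^4\le C_0$, $\mathbb E\|f_\perp\|^2\to\varepsilon_{\rm lin}$, and $\operatorname{mmse}(f_{\rm lin}\mid\mathcal D_n)\le C_0d/n$. There are numbers $\zeta=\zeta(D,R)$ with $\lim_D\limsup_R\zeta=0$ such that*
$$\big(\mathbb E_R\|f_\perp-\tilde f\|^2\big)^{1/2}\le\zeta+o(1),\qquad\sup_{0\le q_{ab}\le1}|\tilde{\mathcal E}(q)-\mathcal E(q)|\le\zeta+o(1).$$

*Proof.* **Step 1: a polynomial copy of the network.** Work first under the product law. Put $\tilde x^0=x$. For $j$ in layer $l\ge1$, put
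$$\tilde h_j=[\![F^0_{B_j}]\!],\qquad\tilde x^l_j=\sum_{m\le D}\frac{\mu_m}{\sqrt{m!}}\,[\![(F^0_{B_j})^m]\!].$$
The definition of $B$ gives $\tilde h_j=(A_l\tilde x^{l-1})_j$.

All moments of $x^l_j$ are bounded, by subgaussianity and polynomial growth. All moments of $\tilde x^l_j$ are bounded, by (F3) and the proof of Lemma 1(a).

Let $\chi_0=1$ and $\chi_l=\sum_{m\le D}\mu_m^2\chi_{l-1}^m$. We claim that, in probability and hence in $L^1$,
$$k_l^{-1}\big(\|x^l\|^2,\ \langle x^l,\tilde x^l\rangle,\ \|\tilde x^l\|^2\big)\to(1,\chi_l,\chi_l).\tag{7}$$
Assume this for $l-1$. Given $x$ and the lower layers, the pairs $((A_lx^{l-1})_j,\tilde h_j)$ are i.i.d. By Lindeberg's theorem they are asymptotically Gaussian, with covariance given by (7).

Next, $\mathbb E_x\tilde h_j^2$ is the quadratic form of row $j$ of $A_l$ in the matrix $\mathbb E_x\tilde x^{l-1}\tilde x^{l-1\top}$. This matrix is independent of the row, and by Lemma 1(a) it has bounded operator norm with high probability. Therefore $\mathbb E_x\tilde h_j^2\to\chi_{l-1}$.

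Lemma 2 now lets us replace $\tilde x_j^l$, up to $o(1)$ in $L^2$, by $\sum_{m\le D}\mu_m\mathrm{He}_m(\tilde h_j;\chi_{l-1})/\sqrt{m!}$. The law of large numbers and Hermite orthogonality give (7) for $l$.

**Step 2: the output.** Since $v$ is independent and centred, $\mathbb Ef^4\le C_0$, $\mathbb Ef^2\to1$, and
$$\mathbb E\big\|f-v^\top\tilde x^L/\sqrt{k_L}\big\|^2\to1-\chi_L.$$
This limit tends to zero as $D\to\infty$.

The approximating polynomial is $[\![F^0_r]\!]$, where $r$ equals $w_{L+1,l}\beta^l/\sqrt{k_l}$ on layer $l$. Its linear part comes from layer $0$ and has expected squared norm $\mu^{2L}$. This proves $\mathbb E\|f_\perp\|^2\to\varepsilon_{\rm lin}$. The estimator $n^{-1}\sum_iy_ix_i$ of the coefficients of $f_{\rm lin}$ has mean squared error at most $C_0d/n$.

**Step 3: rounding the readouts.** Given $\beta^{l+1}$, the entries of $\beta^l$ are i.i.d. and asymptotically Gaussian, and their moments are bounded. So the empirical quantile function of each $\beta^l$ converges in $L^2$.

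After sorting, the limiting value of $\mathbb E\|r-\bar r\|^2$, restricted to hidden units, therefore tends to zero as $R\to\infty$. Lemma 1(a) gives the first displayed bound. The event $\mathcal G^c$ contributes $o(1)$ by the moment bounds.

Finally, $g$ is uniformly continuous on $[0,1]$, and $g_D\to g$ uniformly. Thus $K_D\to K$ uniformly in $q$ and $R$, which gives the second bound. ∎

### B.3 Gaussian Equivalence for two dependent networks

Consider a fixed directed acyclic multigraph with one source and one sink. Each edge carries a matrix of bounded operator norm, and each vertex carries a bounded function of its label. The source and the sink also carry vectors of bounded norm. The *value* of the graph is the sum, over all labellings of its vertices, of the product of the corresponding entries.

**Lemma 4.** *The value is $O(1)$. It is $O(\delta)$ if some edge $x\to y$ satisfies all of the following:*

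- *its matrix has entries of modulus at most $\delta$;*
- *$x$ has out-degree at least $2$ and $y$ has in-degree at least $3$;*
- *there is no directed path of length at least $2$ from $x$ to $y$.*

*Proof.* Process the vertices in topological order, keeping a tensor with one index for each edge currently cut. A vertex restricts its incoming indices to be equal, multiplies by its weight, and copies the common label to its outgoing indices. This is a bounded operator, and so is the action of each edge. Hence the value is $O(1)$.

For the second claim, suppose first that all edges into $y$ come from $x$. Merge them into their entrywise product. There are at least three factors, so by Cauchy–Schwarz the absolute row and column sums are $O(\delta)$. The operator norm is then $O(\delta)$.

Otherwise, choose a topological order in which $y$ immediately follows $x$, and process the two together. Their incoming indices from other vertices determine their labels $i$ and $j$. We multiply by the product $M_{ij}$ of the entries on all edges $x\to y$, and $|M_{ij}|=O(\delta)$.

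If $x$ has an edge to another vertex, both labels are retained and the step has norm $O(\delta)$. If not, we sum over $i$. In that case $M$ has at least two factors, and the step has norm at most $C\max_j(\sum_iM_{ij}^2)^{1/2}=O(\delta)$. ∎

**Lemma 5.** *Let $\theta,\theta'\in\mathcal G$ have matrices $B,B'$. Let $\rho_j$ be bounded numbers indexed by hidden units. Put $c_j=g_D(\rho_j)$ on hidden units and $c_i=1$ on inputs, and let*
$$Q^l_{jj'}=\sum_{i\text{ in layers}\,<l}B_{ji}\,c_i\,B'_{j'i}.$$
*Suppose there is a set $N$ of $o(d)$ units such that, for every $l\ge1$,*
$$Q^l_{jj'}=\rho_j\mathbf 1\{j=j'\}+o(1),$$
*uniformly over $j,j'\notin N$ with at least one of them in layer $l$. Then*
$$\langle\tilde f_\theta,\tilde f_{\theta'}\rangle=\sum_j\bar r_j^2c_j+o(1).$$

*Proof.* Define $\Sigma_l$ as follows. Take a tree $\tau$ of $F^l_{\bar r}$ for $\theta$, a tree $\tau'$ of $F^l_{\bar r}$ for $\theta'$, and a bijection between their leaves. Contract the two tensors along the bijection, giving a matched pair with label $i$ the weight $c_i$. Multiply by the two tree coefficients, and sum over all choices.

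By (F3), $\Sigma_0=\langle\tilde f_\theta,\tilde f_{\theta'}\rangle$. Also $\Sigma_L=\sum_j\bar r_j^2c_j$. It suffices to show that $\Sigma_{l-1}=\Sigma_l+o(1)$.

**Step 1: the graph of a term.** The term of $\Sigma_{l-1}$ in which both trees are single leaves also occurs in $\Sigma_l$. In any other term, Lemma 1(b) lets us restrict all internal labels to the complement of $N$, at a cost of $o(1)$.

Sum out the labels of the leaves. This gives a graph on the internal vertices with three kinds of edges:

- the edges of $\tau$, directed away from its root and carrying $B$;
- one *cross edge* from $\tau$ to $\tau'$ for each matched pair of leaves, carrying $Q^l$;
- the edges of $\tau'$, directed towards its root and carrying $B'^\top$.

Vertices of $\tau$ have out-degree at least $3$, and vertices of $\tau'$ have in-degree at least $3$.

**Step 2: cross edges within layer $l$.** All children of a layer-$l$ vertex are leaves. A cross edge between two such vertices therefore satisfies the last two conditions of Lemma 4. We may replace its matrix by $\operatorname{diag}(\rho_j)$ at a cost of $o(1)$.

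Do this for all such edges. Then contract each connected component of layer-$l$ vertices to a single vertex. The graph remains acyclic: list the higher vertices of $\tau$, then the contracted vertices, then the higher vertices of $\tau'$. Every edge at a contracted vertex has entries $o(1)$, since it carries $B$, $B'^\top$, or a block of $Q^l$ between different layers.

**Step 3: the surviving terms.** Suppose a contracted vertex has out-degree at least $2$. Apply Lemma 4 to an edge leading to its first out-neighbour in a topological order. The term is $o(1)$. Reversing all edges gives the same conclusion when the in-degree is at least $2$.

In a surviving term, both degrees of every contracted vertex are at most $1$. Each component then consists of exactly one vertex of $\tau$ and one of $\tau'$, with their leaves matched only to each other.

Sum over their common number $m$ of leaves and over the $m!$ bijections. A component with label $j$ receives the weight $\sum_m m!\varphi_m^2\rho_j^m=c_j$. This is the weight of a matched pair of layer-$l$ leaves in $\Sigma_l$. Removing the restriction on labels, again by Lemma 1(b), completes the proof. ∎

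## C Concentration of Overlaps

In this appendix and in Sections D.1 and D.2, $\theta$ has law $\tilde{\mathbb P}$. Let $\mathcal D(m,t,s)$ consist of:

- $m\le Cd^2$ samples labelled by $\tilde f$, with noise variance $\Delta$;
- the observation $d\sqrt t\,\tilde f+Z$, in the space of polynomials of degree at most $D^L$;
- the observations in (1).

Put $\tilde I(m,t,s)=d^{-2}I(\theta;\mathcal D(m,t,s))$ and $|s|=\sum s_{ab}$. We use two small scales,
$$h=d^{-1/8},\qquad\kappa=d^{-1/16}.$$

**Lemma 6.** *(a) For any $e^{O(d\log d)}$ functions $H_i(\theta,Z)$ that are $1$-Lipschitz on $\{\theta\in\mathcal G\}$, there are constants $\bar H_i$ with*
$$\mathbb E\max_i|H_i-\bar H_i|\le Cd^{4/5}.$$
*The same constants work under $\tilde{\mathbb P}$ and under the product law conditioned on $\mathcal G$.*

*(b) Under $\tilde{\mathbb P}$, we have $\mathbb E\|V_{ab}\|_F^2\to1$ and $\|\tilde f\|^2-\mathbb E\|\tilde f\|^2\to0$ in $L^1$. Uniformly in $s\ge0$,*
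$$|\tilde I(0,0,s)-J(s)|\le o(1)(1+|s|).\tag{8}$$

*Proof.* (a) Extend each $H_i$ to a globally $1$-Lipschitz function. Under the product law, use Gaussian concentration for the Gaussian coordinates. For the $O(d^2)$ bounded coordinates, use concentration of the Hamming distance to a set of measure at least $1/2$. On these coordinates, Euclidean distance is at most a constant times the square root of Hamming distance. We obtain
$$\mathbb P(|H_i-\bar H_i|>u)\le C\exp\big(-c\min(u^2,u^4/d^2)\big).$$
For $u\ge d^{4/5}$, this absorbs both the union bound and a density of size $e^{Cd}$.

(b) The first two claims follow from (a), because $V_{ab}$ and $\tilde f$ are bounded and $(C/d)$-Lipschitz on $\mathcal G$.

For (8), first condition the product law on $\mathcal G$. Revealing $\mathbf 1_{\mathcal G}$ costs at most $\log2$. The complement contributes at most $\frac{d^2}2\sum s_{ab}\mathbb E\|V_{ab}\|_F^2\mathbf 1_{\mathcal G^c}$. So $J$ changes by $o(1)(1+|s|)$.

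Let $p$ and $\tilde p$ be the laws of the observations under the conditioned product law and under $\tilde{\mathbb P}$. Let $\iota(\theta)$ be the divergence from $p$ of their law given $\theta$. The two mutual informations are $\mathbb E[\iota\mid\mathcal G]$ and $\tilde{\mathbb E}\iota-\mathrm{KL}(\tilde p\|p)$. The last divergence is $O(d)$ by the density bound.

The signal has norm at most $Cd\sqrt{|s|}$ and is $C\sqrt{|s|}$-Lipschitz in $\theta$. Hence $\iota$ is $Cd|s|$-Lipschitz, and (a) gives (8). ∎

**Lemma 7.** *Let $\mathcal D=\mathcal D(m,t,s)$ with $t,s$ bounded. Consider either of two cases:*

1. *$m=0$, $X=(V_{ab})_{a,b}$, and $\mathcal M$ is a deterministic family of $e^{O(d\log d)}$ operators of norm at most $1$;*
2. *$s=0$, $X=\tilde f$, and $\mathcal M=\{I\}$.*

*Let $X'$ be an independent posterior sample of $X$, and put*
$$\eta=\operatorname{mmse}(X\mid\mathcal D)-\operatorname{mmse}(X\mid\mathcal D,\,d\sqrt hX+Z).$$
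*Then*
$$\mathbb E\max_{M\in\mathcal M}\big|\langle X,MX'\rangle-\mathbb E\langle X,MX'\rangle\big|\le C\sqrt\eta+o(1).$$

*Proof.* Write $\hat X=\mathbb E[X\mid\mathcal D]$. For $0\preceq P\preceq I$, put $Y_P=d\sqrt hP^{1/2}X+Z$, with fresh noise. Let $\mathcal P$ consist of $0$ and the operators $\frac12I\pm\frac14(M+M^\top)$ for $M\in\mathcal M$.

**Step 1: log-partition functions.** Let $\Psi(\theta)$ collect the signals of all the direct Gaussian observations, including $Y_P$. Set
$$\Lambda_P=\log\int\exp\Big(\langle\Psi(\theta'),\Psi(\theta)+Z\rangle-\tfrac12\|\Psi(\theta')\|^2-\frac1{2\Delta}\sum_{i\le m}\big(y_i-\tilde f_{\theta'}(x_i)\big)^2\Big)\,d\tilde{\mathbb P}(\theta').$$
We claim that
$$\mathbb E\max_{P\in\mathcal P}|\Lambda_P-\mathbb E\Lambda_P|\le Cd^{9/5}=o(hd^2).\tag{9}$$
In case 1, $\|\Psi\|\le Cd$ and $\Psi$ is $C$-Lipschitz. So $\Lambda_P$ is $Cd$-Lipschitz in $(\theta,Z)$, and Lemma 6(a) applies.

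In case 2, $\mathcal P=\{0,I\}$. Condition on the true function $u$, and allow it to be any polynomial of degree at most $D^L$ and norm at most $C$.

By Jensen's inequality, removing sample $i$ changes $\Lambda_P$ by at most the leave-one-out posterior mean of $(y_i-\tilde f_{\theta'}(x_i))^2/2\Delta$. This has bounded second moment by (F3). The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}(\Lambda_P\mid u)\le Cd^2$.

Next, including the samples can only lower the posterior mean of $\sum_i(y_i-\tilde f_{\theta'}(x_i))^2$, since they tilt the measure by a decreasing function of this sum. Its expectation is therefore at most $Cd^2$. Differentiating in $u$ and using Cauchy–Schwarz shows that $\mathbb E[\Lambda_P\mid u]$ is $Cd^2$-Lipschitz in $u$. It is thus $Cd$-Lipschitz in $\theta$, and Lemma 6(a) gives (9).

**Step 2: fluctuations around the posterior mean.** Let $\omega$ record the operator and the sign attaining $\max_M|\langle X-\hat X,MX'\rangle|$. Conditioning on $(\mathcal D,X',\omega)$ bounds the expectation of this maximum by
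$$C\big(\operatorname{mmse}(X\mid\mathcal D)-\operatorname{mmse}(X\mid\mathcal D,X',\omega)\big)^{1/2}.$$
By (F1) and the chain rule,
$$\begin{aligned}\tfrac{hd^2}2\operatorname{mmse}(X\mid\mathcal D,X',\omega)&\ge I(X;Y_I\mid\mathcal D,X',\omega)\\&\ge I(X;Y_I\mid\mathcal D)-\log(2|\mathcal M|)\\&\ge\tfrac{hd^2}2\big(\operatorname{mmse}(X\mid\mathcal D)-\eta\big)-\log(2|\mathcal M|).\end{aligned}$$
The expected maximum is therefore at most $C\sqrt\eta+o(1)$. By symmetry and Jensen's inequality, the same bound holds for $\max_M|\langle\hat X,M(X'-\hat X)\rangle|$.

**Step 3: fluctuations of the posterior mean.** Put $U_P=\mathbb E[\Lambda_P-\Lambda_0\mid\mathcal D]$. This is the divergence of the conditional law of $Y_P$ from the standard Gaussian. Hence
$$U_P\ge\tfrac{hd^2}2\langle\hat X,P\hat X\rangle.$$
The observation $Y_P$ can be generated from $Y_I$. So (F1) gives
$$\mathbb EU_P=\tfrac{hd^2}2\mathbb E\langle X,PX\rangle-I(X;Y_P\mid\mathcal D)\le\tfrac{hd^2}2\big(\mathbb E\langle\hat X,P\hat X\rangle+\eta\big).$$
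Together with (9), these inequalities give a random variable $\Xi$ with $\mathbb E\Xi\le\eta+o(1)$ such that
$$\langle\hat X,P\hat X\rangle-\mathbb E\langle\hat X,P\hat X\rangle\le\Xi\quad\text{for all }P\in\mathcal P.$$
Using both signs in the definition of $\mathcal P$,
$$\max_M\big|\langle\hat X,M\hat X\rangle-\mathbb E\langle\hat X,M\hat X\rangle\big|\le2\Xi-\big(\|\hat X\|^2-\mathbb E\|\hat X\|^2\big).$$
The right side has mean at most $2\eta+o(1)$. Since $\mathbb E\langle X,MX'\rangle=\mathbb E\langle\hat X,M\hat X\rangle$, the lemma follows. ∎

## D Derivation of the Variational Formula

### D.1 Observing the function in white noise

**Lemma 8.** *Uniformly for bounded $t$,*
$$\tilde I(0,t,0)=\min_{0\le q_{ab}\le1}\big\{\Gamma(q)+\tfrac t2\tilde{\mathcal E}(q)\big\}+o(1).$$

*Proof.* We omit the argument $m=0$. Let $q_{ab}(t,s)=\mathbb E\langle V_{ab},V'_{ab}\rangle$, where primes refer to an independent posterior sample. This is nonnegative and nondecreasing in every coordinate of $s$. By Lemma 6(b),
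$$2\partial_{s_{ab}}\tilde I=1-q_{ab}+o(1).$$

**Step 1: the derivative in $t$.** Let $U$ have independent coordinates, uniform on $[0,\kappa]$. We claim that, for bounded $(t,s)$,
$$\mathbb E_U\big|2\partial_t\tilde I(t,s+U)-\tilde{\mathcal E}(q(t,s+U))\big|\to0.\tag{10}$$
The laws of $U$ and $U+h\mathbf 1$ are $O(h/\kappa)$ apart in total variation. So the quantity $\eta$ of Lemma 7 has average $o(1)$ over $U$. It suffices to prove convergence along sequences of parameters with $\eta\to0$.

Along such a sequence, define $\rho_a,c_a$ from $q$ by (2), with $g_D$ in place of $g$. Extend them to units blockwise, and form the matrices $Q^l$ of Lemma 5.

Take any partial matching between rows and columns, with a sign for each pair. The corresponding sum $d^{-1}\sum\pm Q^l_{jj'}$ has the form $\langle X,MX'\rangle$ with $\|M\|\le C$. There are $e^{O(d\log d)}$ such choices. By Lemma 7, there is $\delta\to0$ such that, with high probability, every matching satisfies
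$$\sum|Q^l_{jj'}-\mathbb EQ^l_{jj'}|\le\delta^2d.$$
A maximal matching among the entries that deviate by more than $\delta$ then has at most $\delta d$ pairs. Its rows and columns cover all such entries. Let $N$ collect these units over all $l$.

The matrix $\mathbb EQ^l$ has bounded norm and is invariant under permutations within hidden blocks. Its off-diagonal entries are therefore $O(1/d)$. Its diagonal entries on a block $a$ of layer $l$ equal $\rho_a+o(1)$, by (2).

Lemma 5 now gives $\mathbb E\langle\tilde f,\tilde f'\rangle=K_D(q)+o(1)$. With (F1), this proves (10).

**Step 2: lower bound.** Choose $s$ with entries in $[0,\kappa]$ at which the error in (10) is $o(1)$, and put $q=q(t,s)$. The tangent plane at $(t,s)$ and (8) give, for all $s'\ge0$,
$$J(s')\le\tilde I(t,0)-\tfrac t2\tilde{\mathcal E}(q)+\tfrac12\sum s'_{ab}\big(1-q_{ab}+o(1)\big)+o(1).$$
Hence some $q'=(q-o(1))_+$, with entries in $[0,1]$, satisfies
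$$\Gamma(q')+\tfrac t2\tilde{\mathcal E}(q')\le\tilde I(t,0)+o(1).$$

**Step 3: upper bound.** Let $q$ attain the minimum in the statement. Comparison with $0$ shows that $\Gamma(q)\le C$. Fix $\delta>0$ and put $\bar I(t,s)=\mathbb E_U\tilde I(t,s+U)$. Consider
$$\bar I(0,s)-\tfrac12\sum s_{ab}(1-q_{ab}+\delta),\qquad s\ge0.$$
By (8), this is at most $\Gamma(q)+o(1)-\delta|s|/4$. It is nonnegative at $s=0$, so it has a bounded maximizer $s$.

At the maximizer, $2\partial_{s_{ab}}\bar I\le1-q_{ab}+\delta$, with equality when $s_{ab}>0$. Consequently,
$$\bar I(0,s)-s\cdot\nabla_s\bar I(0,s)\le\Gamma(q)+o(1),\qquad\mathbb E_Uq_{ab}(0,s+U)\ge q_{ab}-\delta-o(1).$$

The functions $q_{ab}(0,s+U)$ are nonnegative and nondecreasing in the independent coordinates of $U$. Harris's inequality says that the mean of a product of such functions is at least the product of their means. Since $K_D$ has nonnegative coefficients,
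$$\mathbb E_UK_D(q(0,s+U))\ge K_D\big(\mathbb E_Uq(0,s+U)\big)\ge K_D(q)-C\delta-o(1).$$
The tangent plane of $\bar I$ at $(0,s)$, together with (10), now gives
$$\tilde I(t,0)\le\bar I(t,0)\le\Gamma(q)+\tfrac t2\tilde{\mathcal E}(q)+C\delta+o(1).$$
Let $\delta\to0$. ∎

### D.2 From white noise to samples

We now set $s=0$ and omit it. Let $\tilde\varepsilon(m,t)=\operatorname{mmse}(\tilde f\mid\mathcal D(m,t))$. For $e\ge0$,
$$\psi(e)=\min_{\lambda>0}\{\lambda e/2+\psi^*(\lambda)\},\qquad\psi^*(\lambda)=\tfrac12(\Delta\lambda-1-\log\Delta\lambda),\tag{11}$$
with minimizer $\lambda=1/(\Delta+e)$.

**Lemma 9.** *The increment $d^2[\tilde I(m+1,t)-\tilde I(m,t)]$ is nonincreasing in $m$ and is at most $\psi(\tilde\varepsilon(m,t))$. If $t$ is bounded and $\tilde\varepsilon(m,t)-\tilde\varepsilon(m,t+h)\to0$, the increment equals $\psi(\tilde\varepsilon(m,t))+o(1)$.*

*Proof.* Monotonicity holds because the samples are independent given $\theta$. The increment is the expected mutual information of a scalar Gaussian channel. Its input law is the law of $\tilde f(x)$ given the data and a fresh input $x$. The Gaussian maximum-entropy bound and Jensen's inequality give the upper bound.

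For the last claim, let $\tilde f^1,\tilde f^2,\dots$ be independent posterior samples. By Lemmas 6(b) and 7, we may pass to a subsequence along which, in probability,
$$\langle\tilde f^1,\tilde f^2\rangle\to Q,\qquad\|\tilde f^1\|^2\to Q+e,$$
where $Q$ is constant and $e=\lim\tilde\varepsilon(m,t)$.

By Lemma 2, the sequence $(\tilde f^i(x))_i$ converges in law to $(\sqrt QG_0+\sqrt eG_i)_i$, with independent standard Gaussians $G_i$. Convergence of exchangeable sequences implies convergence in law of their directing measures (Aldous, 1985, Section 7). So the random input law converges in law to $\mathcal N(\sqrt QG_0,e)$.

Mutual information is nonnegative and weakly lower semicontinuous. The lower limit of the increment is therefore at least $\psi(e)$. ∎

**Lemma 10.** *For bounded $t$ and every $q$ with entries in $[0,1]$,*
$$\tilde I(n,t)\le\Gamma(q)+\alpha\psi(\mathcal E(q))+\tfrac t2\mathcal E(q)+C_0\zeta+o(1).$$
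*Moreover, $\tilde I(n,0)\ge\Phi(\alpha)-C_0\zeta-o(1)$.*

*Proof.* **Upper bound.** Put $\lambda=1/(\Delta+\mathcal E(q))$ and $t_m=t+u+(n-m)\lambda/d^2$, where $u\in[0,\kappa]$. Lemma 9, (F1) and (11) give
$$d^2\big[\tilde I(m+1,t_{m+1})-\tilde I(m,t_m)\big]\le\psi^*(\lambda)+\tfrac\lambda2\big[\tilde\varepsilon(m,t_{m+1})-\tilde\varepsilon(m,t_m)\big].$$
Averaged over $u$, the last bracket is $O(1/\kappa d^2)$. Summing over $m<n$ yields
$$\tilde I(n,t)\le\tilde I(0,t+\alpha\lambda)+\alpha\psi^*(\lambda)+o(1).$$
Now apply Lemmas 8 and 3.

**Lower bound.** Let $n_1=n-\lceil\kappa d^2\rceil$. For $m\le n_1$, put $a=(n-m)/d^2\ge\kappa$ and
$$H(m)=\min_{t>0}\{\tilde I(m,t)+a\,\psi^*(t/a)\}.$$
At a minimizer, $t/a=1/(\Delta+e)$ with $e=\tilde\varepsilon(m,t)$. In particular, $t/a$ is bounded above and away from zero. Minimality and concavity give, respectively, the two inequalities
$$he-Ch^2/a\le\tilde I(m,t+2h)-\tilde I(m,t)\le\tfrac h2\big(e+\tilde\varepsilon(m,t+h)\big).$$
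Thus $e-\tilde\varepsilon(m,t+h)\le Ch/\kappa\to0$. By Lemma 9, uniformly for $1\le m\le n_1$,
$$\tilde I(m-1,t)\le\tilde I(m,t)-d^{-2}\big(\psi(e)-o(1)\big).$$
At this point the function $a\mapsto a\psi^*(t/a)$ has derivative $\psi(e)$. Its second derivative is $1/(2a)$. Using the same $t$ in $H(m-1)$ therefore gives $H(m-1)\le H(m)+o(d^{-2})$.

Sum over $m$, and take $t=a/\Delta$ in $H(n_1)$. This gives $H(0)\le\tilde I(n,0)+o(1)$. Finally, Lemmas 8 and 3 and (11) give $H(0)\ge\Phi(\alpha)-C_0\zeta-o(1)$. ∎

### D.3 Proof of Theorem 1

We return to the law $\mathbb P_R$ and to labels generated by $f$. We may assume $\zeta\le1$. Let $Y=d\sqrt t\,\tilde f+Z$, with $0\le t\le1$.

**Mutual information.** Let $\hat f_{\rm lin}$ be obtained by adding $Z/d$ to the coefficient vector of $f_{\rm lin}$. It carries $O(d\log d)$ information about $\theta$. Conditioning on it therefore changes the conditional entropy of the labels by $O(d\log d)$, whether they come from $f$ or from $\tilde f$.

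Once it is known, we can subtract $\hat f_{\rm lin}(x_i)$ from the labels of $f$. The remaining function is within $\zeta+o(1)$ of $\tilde f$ in root mean square, so (F2) applies. Conditioning on $\mathcal G$ changes the result by $o(d^2)$, because $\tilde f=0$ off $\mathcal G$. Hence
$$\big|d^{-2}I(\theta;\mathcal D_n,Y)-\tilde I(n,t)\big|\le C_0\zeta+o(1).\tag{12}$$
Take $t=0$ and use Lemma 10. Letting $d$, then $R$, then $D$ tend to infinity proves part 1.

**Lower bound on the error.** Let $n_\pm=\lfloor\alpha_\pm d^2\rfloor$. The maximum-entropy bound gives $I_{n_+}-I_n\le(n_+-n)\psi(\varepsilon_n)$. Using $q^+$ as a trial point at $\alpha$ gives
$$\Phi(\alpha_+)-\Phi(\alpha)\ge(\alpha_+-\alpha)\,\psi(\mathcal E(q^+)).$$
Part 1 now implies $\varepsilon_n\ge\mathcal E(q^+)-o_*(1)$.

**Upper bound on the error.** Fix $t>0$. By the chain rule,
$$\sum_{m=n_-}^{n-1}I(y_{m+1};Y\mid\mathcal D_m,x_{m+1})\le I(\theta;Y)\le C_0td^2.$$
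So some term is at most $C_0t$. For this $m$, let $P$ and $P'$ be the conditional laws of $y_{m+1}$ with and without $Y$. Cauchy–Schwarz and the comparison of Hellinger distance with divergence give
$$(\mathbb E_Py-\mathbb E_{P'}y)^2\le2\min\{2,\mathrm{KL}(P\|P')\}\,(\mathbb E_Py^2+\mathbb E_{P'}y^2).$$
Taking expectations and using $\mathbb Ey^4\le C_0$ yields $\varepsilon_m-\operatorname{mmse}(f\mid\mathcal D_m,Y)\le C_0\sqrt t$. By monotonicity and Lemma 3,
$$\varepsilon_n\le\operatorname{mmse}(\tilde f\mid\mathcal D_{n_-},Y)+C_0(\sqrt t+\zeta)+o(1).$$
By (F1), (12) and Lemma 10 at $\alpha_-$,
$$\tfrac t2\operatorname{mmse}(\tilde f\mid\mathcal D_{n_-},Y)\le d^{-2}\big[I(\theta;\mathcal D_{n_-},Y)-I_{n_-}\big]\le\tfrac t2\mathcal E(q^-)+C_0\zeta+o(1).$$
Thus $\varepsilon_n\le\mathcal E(q^-)+C_0(\sqrt t+\zeta/t)+o(1)$. Let $d$, $R$ and $D$ tend to infinity in that order, and then let $t\to0$. ∎

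## E Proofs of the Corollaries

In this appendix, constants do not depend on $R$. Let $\bar q_l$ be the average of $q_{ab}$ over $\ell(a)=l$ and $\ell(b)=l-1$, with weights $|a||b|$. Put
$$\Gamma_1(q)=\sum_{\ell(a)=1}\frac{|a|}dS(q_{a0}).$$

**Lemma 11.** *Let $q$ have entries in $[0,1]$.*

*(a) If $q_{ab}=0$ whenever $\ell(a)\ge2$, then $\Gamma(q)=\Gamma_1(q)$.*

*(b) $\Gamma(q)\ge d^{-2}\sum_lk_lk_{l-1}S(\bar q_l)$.*

*(c) $\Gamma(q)\ge\Gamma_1(q)+\frac cR\sum_{\ell(a)\ge2}\rho_a^2-o(1)$ for some $c>0$. Also $S(z)\ge cz^2$ on $[0,1]$.*

*Proof.* For adjacent layers, the observations in (1) are independent scalar channels on the weights. This gives (a) and (b).

For (c), group the observations by the layer $l$ of their rows. By the chain rule, $d^2J(s)$ is at least the sum over $l$ of the information that group $l$ carries about $W_l$ given the lower layers. For $\ell(a)\ge2$, choose
$$s_{ab}=\lambda_a\,w_{\ell(a)\ell(b)}^2\,\frac{|a||b|}{d\,k_{\ell(b)}}.$$
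Each row $j\in a$ is then observed as $X+Z$, where $X=\sqrt{\lambda_ad}\,B_j$ and $\mathbb E\|X\|^2=\lambda_ad$. Given the lower layers, the rows are independent.

Let $X'$ be a conditionally independent copy of $X$. Bounding the divergence by its Rényi counterpart of order two gives
$$I(X;X+Z)=\tfrac12\mathbb E\|X\|^2-\mathrm{KL}(X+Z\,\|\,Z)\ge\tfrac12\mathbb E\|X\|^2-\log\mathbb Ee^{\langle X,X'\rangle}.$$
When the lower layers have bounded operator norms and $\lambda_a$ is small, subgaussianity bounds the last logarithm by $C\lambda_a^2d$. Otherwise we use $I\ge0$.

Since $c_b\le1$ in (2), block $a$ adds at least $\frac{|a|}d(\lambda_a\rho_a/2-C\lambda_a^2)-o(1)$ to the supremum in (1). Take $\lambda_a$ to be a small multiple of $\rho_a$. The scalar version of the same calculation gives $S(z)\ge cz^2$. ∎

We have $g(\rho)\le\rho^2$ and $\bar\beta_a^2\le T+(\bar\beta_a^2-T)_+$. Lemma 11(c), Jensen's inequality and the subgaussian tails of the readouts therefore give, for fixed $T\ge1$,
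$$K(q)\le CT\,\Gamma(q)+Ce^{-cT}+o(1).\tag{13}$$
The constants here do not depend on $\alpha$ or $\Delta$.

**Proof of Corollary 1.** Take $\alpha_+=2\alpha$. Comparing $q^+$ with $0$ gives $\Gamma(q^+)\le\alpha K(q^+)/\Delta$. Apply (13) with $T$ a small multiple of $1/\alpha$. For small $\alpha$ this gives $K(q^+)\le e^{-c/\alpha}+o(1)$, and Theorem 1 gives the upper bound.

This bound holds for all $L$ and $\mu$. By monotonicity, it gives $\liminf\varepsilon_n\ge\varepsilon_{\rm lin}$ when $n\ll d^2$. Lemma 3 gives the reverse inequality when $n\gg d$.

Now let $L\ge2$, $\mu\ne0$ and $\alpha_-=\alpha/2$. Set $q_{a0}=1/2$ on the first-layer blocks with $\bar\beta_a^2\ge T$, and set all other entries to zero. Let $p$ be the fraction of these blocks. Then $p\to\mathbb P(G^2\ge T)$ as $R\to\infty$.

We have $\Gamma(q)\le Cp$ by Lemma 11(a), and $K(q)\ge cTp$. If $T$ is a large multiple of $1/\alpha$, it follows that $\Phi(\alpha_-)\le\alpha_-\psi(\varepsilon_{\rm lin})-p$. Hence $\alpha_-K(q^-)/2\Delta\ge p$, and Theorem 1 gives the lower bound. ∎

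**Proof of Corollary 2.** Since $\pi_v$ is bounded, the second layer contributes at most $\frac CR\sum_{\ell(a)=2}\rho_a^2$ to $K$. The function $\psi$ is $(1/2\Delta)$-Lipschitz. So for $\alpha$ below a small multiple of $\Delta$, Lemma 11 shows that setting all second-layer overlaps to zero raises the objective in (4) by at most $o(1)$.

Insert (11) into the remaining problem. The minimization separates over the first-layer blocks. The result is $\Phi_2$ with $G^2$ replaced by the step function taking the values $\bar\beta_a^2$. The inner minimum is Lipschitz in $G^2$, so letting $R\to\infty$ gives $\Phi_2$.

Finally, $\psi(\mathcal E(q^\pm))$ is a supergradient of the concave function $\Phi$ at $\alpha_\pm$. Let $\alpha_\pm\to\alpha$ in Theorem 1. At a point of differentiability, this gives $\psi(\varepsilon_n)\to\Phi_2'(\alpha)$. ∎

**Proof of Corollary 3.** Take $R$ even, so that $\bar\beta_a^2=1$ in layer $L$. Then $\mathcal E(q)$ is at least $\nu^2$ times the average of $1-c_a$ over that layer. Moreover,
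$$1-c_a\ge1-\rho_a\ge\nu^2\sum_{\ell(b)=\ell(a)-1}p_b(1-q_{ab}c_b).$$
Descending through the layers gives
$$1-\bar q_l\le C\,\mathcal E(q)\qquad\text{for every }l.\tag{14}$$
The inequalities in the corollary are strict. By Theorem 1, it suffices to prove its claims for $\mathcal E(q)$, where $q$ minimizes (4). We take limits in the order $d$, $R$, $\Delta$.

*One-bit weights.* For each $\delta>0$, we have $\alpha\psi(e)\to\bar\alpha/2$ uniformly over $e\in[\delta,1]$. Also $\Gamma(\mathbf 1)\le\gamma_*\log2+o(1)$ by the entropy of the weights, and $\mathcal E(\mathbf 1)=o_*(1)$. If $\bar\alpha>2\gamma_*\log2$, comparison with $\mathbf 1$ forces $\mathcal E(q)\to0$.

If $\bar\alpha<2\gamma_*\log2$, comparison with $0$ gives $\limsup\Gamma(q)\le\bar\alpha/2<\gamma_*\log2$. Since $S(z)\to\log2$ as $z\to1$, Lemma 11(b) and (14) keep $\mathcal E(q)$ away from zero. The same comparison then gives $\Gamma(q)\to0$. By (13), $K(q)\to0$.

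*Gaussian weights.* Here $S(z)=-\frac12\log(1-z)-\frac z2$. Lemma 11(b) and (14) give
$$\Gamma(q)\ge\tfrac{\gamma_*-o(1)}2\log\frac1{\mathcal E(q)}-C.$$
If $\alpha<\gamma_*$, comparison with $0$ bounds $\log(1/\mathcal E(q))$ uniformly as $\Delta\to0$.

If $\alpha>\gamma_*$, reveal every inner weight in Gaussian noise of variance $\Delta$. This costs $\frac12\log(1+1/\Delta)$ per weight and leaves every $V_{ab}$ with mmse at most $L\Delta$. By (F1), the point $q'=(1-L\Delta)\mathbf 1$ satisfies
$$\Gamma(q')\le\tfrac{\gamma_*}2\log(1+1/\Delta)+o(1).$$
Since $\sigma$ is Lipschitz, $g'(1)<\infty$, and so $\mathcal E(q')\le C\Delta+o_*(1)$. Comparison with $q'$ gives $\mathcal E(q)\le C\Delta^{1-\gamma_*/\alpha}+o_*(1)$, which tends to zero. ∎
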